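# A Short Proof of Local Convergence for the Infeasible-Start Gauss-Newton Method

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction (1.1 Motivation and Central Problem; 1.2 Outline)
2. Gauss-Newton Method (2.1 Local Convergence; 2.2 Radius of Convergence)
3. Semidefinite Programming Problem
4. Concluding Remarks

## Abstract

Doan, Kruk and Wolkowicz proved that the Gauss-Newton method with linear constraints converges locally even from an infeasible start. They assume a bounded Lipschitz Jacobian, a full rank condition and a small residual condition. Their proof, like the textbook proof without constraints, expresses the error through the inverse of the normal matrix and then applies a perturbation theorem for inverses.

We prove their theorem, with the same constants, from one inner product: the linearized residual is orthogonal to the image of the new error under the Jacobian. The resulting inequality also gives an explicit radius of convergence, which is best possible in terms of the three constants that define it. It remains valid when the constraints are replaced by a closed convex penalty.

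## 1 Introduction

We give a short, self-contained proof of the local convergence theorem of Doan, Kruk and Wolkowicz [6, Theorem 1]. That theorem supports the last phase of their algorithm for semidefinite programming, SDP, where full Gauss-Newton steps are taken from a possibly infeasible point.

The usual analysis of the Gauss-Newton method solves the normal equations and estimates the resulting formula, see e.g., [5, Theorem 10.2.1] and [8, Section 2.4]. The proof in [6] adapts this to infeasible starts. Other analyses add perturbation bounds for the pseudoinverse [7] and, when there are constraints, for proximity operators in a variable metric [2, 10].

We leave the normal equations unsolved and multiply them by the error. This device is classical for Galerkin methods, where it proves Céa's lemma [4]. Viewing the step as a constrained linear least squares problem is also standard [1]. So is the singular value bound (2.5) below, which appears in a Gauss-Newton analysis in [3], for example. Our contribution is to combine these into a shorter proof, with the consequences in Section 2.2.

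### 1.1 Motivation and Central Problem

Let $D\subseteq\mathbb R^n$ be open and convex, and let $R:D\to\mathbb R^m$ be differentiable with Jacobian $J(x)$. Let $\hat x\in\mathbb R^n$, and let $T\in\mathbb R^{n\times p}$ have full column rank. The problem is

$$
\min\ \tfrac12\|R(x)\|^2\quad\text{s.t.}\quad L(x,y):=x-\hat x-Ty=0. \tag{1.1}
$$

Vector norms are Euclidean, matrix norms are spectral, and $N(x_*,\epsilon)$ is the open ball of radius $\epsilon$ about $x_*$.

With $J:=J(x)$, the step in [6] takes $(x,y)$ to $(x_+,y_+)=(x+\Delta x,\,y+\Delta y)$, where

$$
\Delta x=T\Delta y-L(x,y),\qquad (JT)^T(JT)\,\Delta y=(JT)^T\bigl(-R(x)+JL(x,y)\bigr). \tag{1.2}
$$

The step is well-defined when $JT$ has full column rank. Substituting the first equation into the second, we can write (1.2) as

$$
L(x_+,y_+)=0,\qquad (JT)^T\bigl(R(x)+J(x_+-x)\bigr)=0. \tag{1.3}
$$

Neither $y$ nor the infeasibility $L(x,y)$ occurs in (1.3). An infeasible start therefore needs no special treatment.

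### 1.2 Outline

The theorem and its complete proof are in Section 2.1. Section 2.2 reuses the main inequality to find the radius of convergence. We specialize to SDP in Section 3 and compare the proofs in Section 4.

## 2 Gauss-Newton Method

### 2.1 Local Convergence

Fix $x_*\in D$, and write $R_*:=R(x_*)$ and $J_*:=J(x_*)$. The constants $\gamma,\sigma\ge0$ are required to satisfy

$$
\|J(x)-J(x')\|\le\gamma\|x-x'\|,\qquad \|(J(x)-J_*)^TR_*\|\le\sigma\|x-x_*\|,\qquad\forall\,x,x'\in D. \tag{2.1}
$$

**Theorem 1** ([6, Theorem 1]). *Suppose that (2.1) holds, that $\|J(x)\|\le\alpha$ on $D$, that $J_*^TR_*=0$, and that $L(x_*,y_*)=0$. Let $\tau:=\|T\|$, and let $\lambda$ be the smallest eigenvalue of $(J_*T)^T(J_*T)$. Assume $\tau^2\sigma<\lambda$, and take any $c>1$ with $\tau^2c\sigma<\lambda$.*

*Then there is an $\epsilon>0$ with the following property. For every $x_0\in N(x_*,\epsilon)$ and every $y_0$, the iterates $(x_k,y_k)$ of (1.2) are well-defined, satisfy $L(x_k,y_k)=0$ for $k\ge1$, and converge to $(x_*,y_*)$. For all $k\ge0$,*

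$$
\|x_{k+1}-x_*\|\le\frac{\tau^2c}{\lambda}\Bigl(\sigma\|x_k-x_*\|+\frac{\alpha\gamma}{2}\|x_k-x_*\|^2\Bigr), \tag{2.2}
$$

$$
\|x_{k+1}-x_*\|\le\frac{\lambda+\tau^2c\sigma}{2\lambda}\,\|x_k-x_*\|. \tag{2.3}
$$

*The factor in (2.3) is less than $1$, so the error decreases strictly as long as it is nonzero.*

The statement in [6] also assumes that $R$ is twice continuously differentiable. We do not need this.

*Proof.* Set $s_*:=\sqrt\lambda/\tau$ and $s:=s_*/\sqrt c$, so that $\sigma<s^2<s_*^2$. Choose $\epsilon>0$ with

$$
N(x_*,\epsilon)\subseteq D,\qquad \gamma\epsilon\le s_*-s,\qquad \alpha\gamma\epsilon\le s^2-\sigma. \tag{2.4}
$$

Take any $(x,y)$ with $t:=\|x-x_*\|<\epsilon$, and let $J:=J(x)$. If $v=Tu$, then $\|J_*v\|\ge\sqrt\lambda\,\|u\|\ge s_*\|v\|$. By the triangle inequality,

$$
\|Jv\|\ge(s_*-\gamma t)\|v\|\ge s\|v\|,\qquad\forall\,v\in\operatorname{range}T. \tag{2.5}
$$

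Hence $JT$ has full column rank and the step is well-defined. By (1.3), the new error is $e:=x_+-x_*=T(y_+-y_*)$, and therefore $Je$ is orthogonal to

$$
R(x)+J(x_+-x)=Je+R_*+w.
$$

Here $w:=R(x)-R_*-J(x-x_*)$ is the Taylor remainder, so $\|w\|\le\int_0^1\gamma(1-\theta)t^2\,d\theta=\gamma t^2/2$. Since $J^TR_*=(J-J_*)^TR_*$, the orthogonality gives

$$
\|Je\|^2=-\langle e,J^TR_*\rangle-\langle Je,w\rangle\le\sigma t\,\|e\|+\frac{\gamma t^2}{2}\,\|Je\|. \tag{2.6}
$$

Using $s\|e\|\le\|Je\|\le\alpha\|e\|$ and then (2.4), we get

$$
s^2\|e\|\le\sigma t+\frac{\alpha\gamma}{2}t^2\le\frac{s^2+\sigma}{2}\,t.
$$

As $s^2=\lambda/(\tau^2c)$, these are (2.2) and (2.3) for this step. In particular $x_+\in N(x_*,\epsilon)$, so the argument applies to every step, and $x_k\to x_*$. For $k\ge1$, (1.3) gives $L(x_k,y_k)=0$. Thus $T(y_k-y_*)=x_k-x_*\to0$, and $y_k\to y_*$ because $T$ is injective. □

### 2.2 Radius of Convergence

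This section is not needed for Theorem 1. It shows that (2.6) loses nothing in the worst case, and that the argument survives when the step has no closed formula.

Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. The proximal Gauss-Newton step of Salzo and Villa [10] is

$$
x_+=\operatorname*{argmin}_z\ \tfrac12\|R(x)+J(x)(z-x)\|^2+\varphi(z). \tag{2.7}
$$

If $\varphi$ is the indicator function of $\hat x+\operatorname{range}T$, then the optimality conditions are (1.3), and we recover the step (1.2).

For $s_*,\gamma>0$ and $0\le\sigma<s_*^2$, define

$$
q(t):=\frac{\sigma}{(s_*-\gamma t)^2}+\frac{\gamma t}{2(s_*-\gamma t)},\qquad
\rho:=\frac{5s_*-\sqrt{s_*^2+24\sigma}}{6\gamma}. \tag{2.8}
$$

The function $q$ is strictly increasing on $[0,s_*/\gamma)$, and $0<\rho<s_*/\gamma$. With $s=s_*-\gamma t$, the equation $q(t)=1$ becomes $3s^2-s_*s-2\sigma=0$. Hence $q(\rho)=1$.

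**Proposition 1.** *Let $s_*,\gamma>0$ and $0\le\sigma<s_*^2$.*

1. *Suppose that (2.1) holds and that $-J_*^TR_*\in\partial\varphi(x_*)$. Let $V$ be a subspace with $\operatorname{dom}\varphi\subseteq x_*+V$ and $\|J_*v\|\ge s_*\|v\|$ for all $v\in V$. If $x_0\in N(x_*,\epsilon)\subseteq D$ with $\epsilon\le\rho$, then the iterates of (2.7) are well-defined and converge to $x_*$. The errors $t_k:=\|x_k-x_*\|$ satisfy*
$$t_{k+1}\le q(t_k)\,t_k\le q(t_0)\,t_k,\qquad q(t_0)<1.$$

2. *The radius $\rho$ is best possible as a function of $s_*,\gamma,\sigma$. More precisely, let $\rho'\in(\rho,s_*/\gamma)$. There is a smooth instance of Theorem 1 with $n=1$, $T=1$, $\lambda=s_*^2$ and the given $\gamma,\sigma$, for which the iteration fails to converge from some $x_0\in N(x_*,\rho')\subseteq D$.*

*Proof.* To prove 1, let $t:=\|x-x_*\|<\epsilon$, $J:=J(x)$ and $s:=s_*-\gamma t>0$. As in (2.5), $\|Jv\|\ge s\|v\|$ on $V$. The objective in (2.7) is thus closed, proper and strongly convex on $x_*+V$, so it has a unique minimizer $x_+$.

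With $e$ and $w$ as before, we have $e\in V$ and $-J^T(Je+R_*+w)\in\partial\varphi(x_+)$. Adding the subgradient inequalities at $x_+$ and $x_*$ gives

$$
\langle e,\;J^T(Je+R_*+w)-J_*^TR_*\rangle\le0.
$$

So again $\|Je\|^2\le\sigma t\|e\|+\tfrac12\gamma t^2\|Je\|$. This time we use only $\|e\|\le\|Je\|/s$, and obtain

$$
s\|e\|\le\|Je\|\le\frac{\sigma t}{s}+\frac{\gamma t^2}{2}.
$$

That is, $\|e\|\le q(t)t$. Since $q$ is increasing and $q(t_0)<1$, item 1 follows by induction.

To prove 2, take $D=(-s_*/\gamma,\,s_*/\gamma)$ and $\hat x=x_*=y_*=0$. For $\delta>0$ with $\delta\sigma<\gamma$, define

$$
R(x):=\begin{pmatrix}f(x)\\ \delta^{-1}+\delta\sigma x^2/2\end{pmatrix},\qquad
f(x):=s_*x-\sqrt{\gamma^2-\delta^2\sigma^2}\int_0^x\bigl(\sqrt{u^2+\delta^2}-\delta\bigr)\,du.
$$

Then $J$ is bounded on $D$, $\|R''\|\le\gamma$, $J_*=(s_*,0)^T$ and $J(x)^TR_*=\sigma x$. So the hypotheses of Theorem 1 hold. Since $f'(x)\ge s_*-\gamma|x|>0$, the iteration map

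$$
G_\delta(x)=x-\frac{f(x)f'(x)+\sigma x+\delta^2\sigma^2x^3/2}{f'(x)^2+\delta^2\sigma^2x^2}
$$

is continuous on $D$. It is also odd.

Fix $t\in(0,s_*/\gamma)$ and let $s:=s_*-\gamma t$. As $\delta\downarrow0$, we have $f'(t)\to s$ and $f(t)\to st+\gamma t^2/2$. Therefore $G_\delta(t)\to-q(t)t$.

Now choose $0<a<\rho<b<\rho'$. For small $\delta$ we have $G_\delta(a)+a>0>G_\delta(b)+b$. Hence $G_\delta(x_0)=-x_0$ for some $x_0\in(a,b)$, and the iterates alternate between $x_0$ and $-x_0$. □

For $\sigma=0$ we get $\rho=2s_*/(3\gamma)$. This is the known optimal radius for Newton's method [11] and for unconstrained Gauss-Newton with zero residual [7, Corollary 19]. Our example extends the two-cycle in [7, Lemma 16] to $\sigma>0$. Its residual is large, so it does not exclude better radii that also depend on $\|R_*\|$, as in [7, Theorem 18].

Adding two subgradient inequalities is a standard step, used in [10, Lemma 3] to compare proximity operators. Applying it directly to $x_+$ and $x_*$ improves the constants. Indeed, $\sigma=\gamma\|R_*\|$ is always admissible in (2.1), so item 1 applies whenever $\gamma\|R_*\|<s_*^2$. For $V=\mathbb R^n$ and $s_*$ the smallest singular value of $J_*$, the corresponding condition in [10, Theorem 1] and [2, Theorem 14] is

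$$
\bigl[(1+\sqrt2)\kappa+1\bigr]\,\gamma\|R_*\|<s_*^2,
$$

where $\kappa$ is the condition number of $J_*$. Those papers also cover Hilbert spaces and weaker Lipschitz conditions, which we do not consider.

## 3 Semidefinite Programming Problem

In the application in [6], the unknown is a pair $(X,Z)$ of symmetric matrices, measured in the Frobenius norm. The linear constraints express $\mathcal A(X)=b$ and $C-Z\in\operatorname{range}\mathcal A^*$. The residual is $R(X,Z)=ZX-\mu I$, for a fixed $\mu\ge0$.

Let $(X_*,Z_*)$ satisfy the constraints with zero residual. Then $\sigma=0$. As observed in [6], we can take $\gamma=1$, since the Jacobian is linear in $(X,Z)$ and

$$
\|Z\Delta X+\Delta Z\,X\|_F\le\|(X,Z)\|_F\,\|(\Delta X,\Delta Z)\|_F.
$$

Assume that

$$
s_*:=\min\bigl\{\|Z_*\Delta X+\Delta Z\,X_*\|_F:\ \mathcal A(\Delta X)=0,\ \Delta Z\in\operatorname{range}\mathcal A^*,\ \|(\Delta X,\Delta Z)\|_F=1\bigr\}
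$$

is positive. This is the full rank condition studied in [9]. By Proposition 1, full Gauss-Newton steps converge to $(X_*,Z_*)$ from every symmetric pair, feasible or not, at distance less than $2s_*/3$. The errors satisfy

$$
t_{k+1}\le\frac{t_k^2}{2(s_*-t_k)}.
$$

Neither the radius nor this bound depends on the bases chosen for the nullspace of $\mathcal A$ and the range of $\mathcal A^*$.

## 4 Concluding Remarks

The proof in [6] is already elementary, and ours shares with it the Taylor estimate and the final induction. Three parts of that proof are no longer needed.

1. It writes $y_1-y_*$ using the inverse normal matrix, and rearranges this expression until $y_0$ and $L(x_0,y_0)$ cancel. Here these quantities are absent from (1.3), and the error estimate is the single line (2.6).
2. It bounds that inverse with the perturbation theorem [5, Theorem 3.1.4], as does the textbook proof without constraints. Here the triangle inequality (2.5) suffices, and it gives the explicit choice (2.4) of $\epsilon$.
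3. It first estimates the error in $y$ and then converts it to an error in $x$. Here only the error in $x$ is estimated.

The proof of Theorem 1 thus uses no result beyond the triangle and Cauchy-Schwarz inequalities, basic linear algebra, and the fundamental theorem of calculus.

## References

[1] H.G. Bock. *Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen*, volume 183 of *Bonner Mathematische Schriften*. Universität Bonn, 1987.

[2] G. Bouza Allende and M.L.N. Gonçalves. Local convergence analysis of a proximal Gauss-Newton method under a majorant condition. arXiv:1304.6461, 2013.

[3] P. Breiding and N. Vannieuwenhoven. Convergence analysis of Riemannian Gauss-Newton methods and its connection with the geometric condition number. arXiv:1708.02488, 2017.

[4] J. Céa. Approximation variationnelle des problèmes aux limites. *Ann. Inst. Fourier*, 14(2):345–444, 1964.

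[5] J.E. Dennis Jr. and R.B. Schnabel. *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*. SIAM, Philadelphia, PA, 1996.

[6] X.V. Doan, S. Kruk, and H. Wolkowicz. A robust algorithm for semidefinite programming. Report CORR 2010-09, University of Waterloo, 2010. Numbering follows the version of October 14, 2010.

[7] O.P. Ferreira, M.L.N. Gonçalves, and P.R. Oliveira. Local convergence analysis of the Gauss-Newton method under a majorant condition. *J. Complexity*, 27:111–125, 2011. Numbering follows arXiv:1003.5004.

[8] C.T. Kelley. *Iterative Methods for Optimization*. SIAM, Philadelphia, PA, 1999.

[9] S. Kruk, M. Muramatsu, F. Rendl, R.J. Vanderbei, and H. Wolkowicz. The Gauss-Newton direction in semidefinite programming. *Optim. Methods Softw.*, 15(1):1–28, 2001.

[10] S. Salzo and S. Villa. Convergence analysis of a proximal Gauss-Newton method. arXiv:1103.0414, 2011.

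[11] J.F. Traub and H. Woźniakowski. Convergence and complexity of Newton iteration for operator equations. *J. ACM*, 26(2):250–258, 1979.
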